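\documentclass[a4paper,abstracton]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\pmb{x}}
\newcommand{\bc}{\pmb{c}}
\newcommand{\bd}{\pmb{d}}
\newcommand{\uc}{\underline{\pmb{c}}}
\newcommand{\one}{\pmb{1}}
\newcommand{\conv}{\textup{conv}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Constructing Budgeted Uncertainty Sets with Tight Approximation Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A min-max problem with $N$ cost scenarios in dimension $n$ often becomes easier when the scenarios are replaced by a budgeted uncertainty set. Fairbrother, Goerigk and Zeng showed how to construct such a set, without knowing the nominal problem, so that at most a factor $N$ is lost. We show that one linear program achieves the guarantee $\min\{N,\sqrt n\}$, and that no construction can guarantee less than $\min\{N,\lfloor\sqrt n\rfloor\}$. On every instance, the same linear program is also within a factor $(1+o(1))\ln N/\ln\ln N$ of the best budgeted set for that instance. This order is optimal for polynomial-time algorithms, unless NP has quasi-polynomial algorithms. Finally, we prove that optimizing the guarantee exactly is $\Sigma_2^p$-hard, which answers a question of the above authors.
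\end{abstract}

\section{Introduction}

\subsection{Motivation}

In min-max robust optimization, a solution is judged by its cost in the least favorable scenario. For feasible solutions $\X\subseteq\R^n_+$ and observed cost vectors $\cU=\{\bc^1,\ldots,\bc^N\}\subseteq\R^n_+$, the problem reads
\[ \min_{\bx\in\X}\ \max_{\bc\in\cU}\ \bc^\top\bx. \]
It is NP-hard for most combinatorial sets $\X\subseteq\{0,1\}^n$ of interest. The situation is better for the budgeted sets of \cite{BS}. Write $[n]=\{1,\ldots,n\}$ and $\Delta_\Gamma=\{\pmb\delta\in[0,1]^n:\sum_i\delta_i\le\Gamma\}$. The budgeted set with parameters $\uc,\bd\in\R^n_+$ and $\Gamma\in[0,n]$ is
\[ \cU'=\{(\underline c_i+d_i\delta_i)_{i\in[n]} : \pmb\delta\in\Delta_\Gamma\}. \]
A combinatorial min-max problem over $\cU'$ reduces to $O(n)$ nominal problems, that is, problems with one cost vector.

It is therefore attractive to convert the data $\cU$ into a budgeted set once, and to reuse this set for every $\X$. This paper determines how much accuracy such a conversion must lose in the worst case, and how close an efficient algorithm can come to the best conversion of the given data.

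\subsection{Literature}

The conversion problem was posed by Fairbrother, Goerigk and Zeng \cite{FGZ}. They prove that their Outer and Inner Heuristics both have guarantee at most $N$, and that evaluating the guarantee of a given set is NP-hard. They ask whether the problem of finding the best set is in NP or lies higher in the polynomial hierarchy. The factor $N$ is also what the average scenario achieves \cite{ABV}, and a linear program for choosing a better single scenario is given in \cite{GH}. Algorithms that exploit a particular $\X$ can have smaller ratios (see, e.g., \cite{KZ}), but they are not the subject of this paper.

Stronger bounds are implicit in work on adjustable robust optimization. Building on \cite{BG}, the authors of \cite{BEG} dominate an arbitrary uncertainty set by a simplex with a loss of $O(\sqrt n)$. The best constant we know of is the bound $2\sqrt n+1$ of Thom\"a, Walther and Schiffer \cite{TWS}, whose dominating sets are exactly the budgeted sets with $\Gamma=1$. We thus regard $\min\{N,2\sqrt n+1\}$ as the state of the art. The $\Omega(\sqrt n)$ lower bound in \cite{BEG} does not apply when $\Gamma$ may be chosen freely, since its hard instance is itself a budgeted set.

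Evaluating a given budgeted set is related to the max-min fractional covering problem. For this problem, \cite{FJMM} show hardness of approximation of order $\log N/\log\log N$. Threshold and rounding arguments give logarithmic upper bounds \cite{GNR}, and also bounds of the matching order \cite{EG,EFG}. In these papers the budgeted set is part of the input. Their hardness results do not cover our problem, in which the algorithm chooses the set and need not evaluate it.

\subsection{Our approach and contributions}

We measure quality as in \cite{FGK,FGZ}. For a budgeted set $\cU'$, let $\alpha$ and $\beta$ be the smallest numbers with the following properties, where inequalities between vectors are componentwise.
\begin{enumerate}[label=(\roman*)]
\item Every $\bc'\in\cU'$ satisfies $\bc'\le\alpha\bc$ for some $\bc\in\conv(\cU)$.
\item Every $\bc\in\cU$ satisfies $\bc\le\beta\bc'$ for some $\bc'\in\cU'$.
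\end{enumerate}
The \emph{guarantee} of $\cU'$ is $\alpha\beta$, or $\infty$ if one of the two numbers does not exist. Let $\rho^*(\cU)$ be the infimum of the guarantee over all $\uc$, $\bd$ and $\Gamma$, and put
\[ \kappa(N)=\inf_{t>0}\frac{\ln N+2(e^t-1)}{t}. \]
The choice $e^t=\ln N/\ln\ln N$ shows that $\kappa(N)\le(1+o(1))\ln N/\ln\ln N$. As a numerical example, $\kappa(1000)<9.3$. Our main result is the following.

\begin{theorem}\label{th:main}
For every $\cU=\{\bc^1,\ldots,\bc^N\}\subseteq\R^n_+$, one linear program with $O(nN)$ variables and constraints yields a budgeted set $\cU'$ with guarantee at most
\[ \min\bigl\{\,N,\ \sqrt n,\ \kappa(N)\,\rho^*(\cU)\,\bigr\}. \]
For every $\X\subseteq\R^n_+$, each optimal solution with respect to $\cU'$ is within this factor of optimal with respect to $\cU$.
\end{theorem}

Section~\ref{sec:compare} collects basic tools, and Section~\ref{sec:construct} proves Theorem~\ref{th:main}. In Section~\ref{sec:worst}, we give instances on which every budgeted set loses a factor $\min\{N,\lfloor\sqrt n\rfloor\}$. The bound $\min\{N,\sqrt n\}$ is hence exact if $n\ge N^2$ or $n$ is a square, and is off by less than one otherwise. In Section~\ref{sec:inapprox}, we show that the order of $\kappa(N)$ cannot be improved in polynomial time, under a standard complexity assumption. Section~\ref{sec:conclusions} lists what remains open. Appendix~\ref{app:sigma} shows that computing the best guarantee is $\Sigma_2^p$-hard.

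\section{Comparing uncertainty sets}
\label{sec:compare}

We write $z^+=\max\{z,0\}$ and $x(S)=\sum_{i\in S}x_i$. The incidence vector of $S$ is $\one_S$, and $\pmb e_i=\one_{\{i\}}$. The two robust objective functions are
\[ f(\bx)=\max_{j\in[N]}(\bc^j)^\top\bx \qquad\text{and}\qquad g(\bx)=\uc^\top\bx+\max_{\pmb\delta\in\Delta_\Gamma}\sum_{i\in[n]}d_i\delta_ix_i. \]
A standard separation argument expresses $\alpha$ and $\beta$ through these functions.

\begin{lemma}\label{lem:support}
Let $C\subseteq\R^n_+$ be non-empty, compact and convex, and let $A\ge0$. A vector $\pmb b$ satisfies $\pmb b\le A\bc$ for some $\bc\in C$ if and only if $\pmb b^\top\bx\le A\max_{\bc\in C}\bc^\top\bx$ for all $\bx\ge\pmb0$. In particular, $\alpha$ and $\beta$ are the smallest numbers with $g\le\alpha f$ and $f\le\beta g$ on $\R^n_+$.
\end{lemma}
\begin{proof}
Necessity is clear. If $\pmb b$ is not in the closed convex set $AC-\R^n_+$, then some linear function $\bx$ is larger at $\pmb b$ than its supremum over this set. The supremum is finite, so $\bx\ge\pmb0$ and $\pmb b^\top\bx>A\max_{\bc\in C}\bc^\top\bx$. For the last claim, take $C=\conv(\cU)$ and $C=\cU'$.
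\end{proof}

If $\bx'$ minimizes $g$ over $\X$, then $f(\bx')\le\beta g(\bx')\le\beta g(\bx)\le\alpha\beta f(\bx)$ for all $\bx\in\X$. This is the approximation principle of \cite{FGK}, and it reduces Theorem~\ref{th:main} to its first sentence.

We use three normalizations. First, we assume that $\overline c_i=\max_jc^j_i$ is positive; an item that never has a cost receives $\underline c_i=d_i=0$ and is ignored. Second, we assume $\Gamma\ge1$, since for $\Gamma<1$ the parameters $(\uc,\Gamma\bd,1)$ describe the same set. Third, multiplying $\uc$ and $\bd$ by $\beta$ turns a set with finite guarantee into one with $\beta=1$ and the same guarantee. We call such a set \emph{normalized}. Normalizing takes polynomial time, because $\beta$ is found by solving one linear program per scenario \cite{FGZ}.

For the hardness proofs, we need the amount of budget that raises an item to cost one.

\begin{lemma}\label{lem:load}
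Let $\cU'$ be normalized, and let $\overline c_i=1$ for all $i$. Then the \emph{load} $\theta_i=\min\{\theta\in[0,1]:\underline c_i+d_i\theta\ge1\}$ is well-defined, and $\theta(S)\le\Gamma$ whenever $\one_S\in\cU$.
\end{lemma}
\begin{proof}
For each $\bc\in\cU$ there is $\pmb\delta\in\Delta_\Gamma$ with $c_i\le\underline c_i+d_i\delta_i$ for all $i$. If $c_i=1$, then $\theta_i$ exists and is at most $\delta_i$.
\end{proof}

\section{Constructing budgeted sets}
\label{sec:construct}

We first state the linear program, and then bound its value in two ways.

\subsection{Linear programming approach}

We take $\uc$ to be a non-negative combination of the scenarios, and cover what remains by deviations proportional to $\overline{\bc}$. This leads to the following model.
\begin{align*}
z(\cU)=\min\ & \sum_{k\in[N]}\lambda_k+D \tag{Cover}\label{lp}\\
\text{s.t. } & c^j_i\le\sum_{k\in[N]}\lambda_kc^k_i+\overline c_i\,y^j_i & \forall j\in[N],\ i\in[n]\\
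& \sum_{i\in[n]}y^j_i\le D & \forall j\in[N]\\
& \pmb\lambda,\pmb y\ge\pmb0,\ D\ge0
\end{align*}
The constraints express the domination criterion used in \cite{BEG,TWS}. Fixing $D=0$ essentially gives the single-scenario model of \cite{GH}. Algorithm~\ref{alg} turns a solution into a budgeted set.

\begin{algorithm}[htb]
\caption{Covering construction}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Scenarios $\bc^1,\ldots,\bc^N\in\R^n_+$.
\STATE Compute an optimal solution $(\pmb\lambda,\pmb y,D)$ of \eqref{lp}.
\RETURN $\uc=\sum_k\lambda_k\bc^k$, $\bd=D\overline{\bc}$, and $\Gamma=1$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:lp}
The set returned by Algorithm~\ref{alg} has guarantee at most $z(\cU)$, and $z(\cU)\le N$.
\end{lemma}
\begin{proof}
For $\bx\ge\pmb0$ we have $g(\bx)=\uc^\top\bx+D\max_i\overline c_ix_i$. The constraints give $(\bc^j)^\top\bx\le\uc^\top\bx+\sum_iy^j_i\overline c_ix_i\le g(\bx)$, so $\beta\le1$. Since $\overline c_ix_i\le f(\bx)$ for each $i$, we also have $g\le(\sum_k\lambda_k+D)f$. Finally, $\pmb\lambda=\one$, $\pmb y=\pmb0$, $D=0$ is feasible.
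\end{proof}

Dividing each coordinate $i$ by $\overline c_i$ maps budgeted sets to budgeted sets, and changes neither guarantees nor $z(\cU)$. For the rest of this section we therefore assume $\overline{\bc}=\one$.

\subsection{Bounding the guarantee by the dimension}

To obtain the exact constant in front of $\sqrt n$, we select $\uc$ by minimizing a convex potential. Its optimality condition controls all scenarios at once.

\begin{theorem}\label{th:sqrt}
It holds that $z(\cU)\le\sqrt n$.
\end{theorem}
\begin{proof}
Let $A=\sqrt n/2$, and let $\pmb p$ minimize the differentiable function $\sum_i((1-Ap_i)^+)^2$ over $\conv(\cU)$. Its gradient at $\pmb p$ is $-2A\pmb w$, where $w_i=(1-Ap_i)^+$. By optimality, $\pmb w^\top\bc\le\pmb w^\top\pmb p$ for all $\bc\in\cU$.

As $0\le c_i\le1$, we have $(c_i-Ap_i)^+\le(c_i-Ap_ic_i)^+=w_ic_i$. Moreover, $p(1-Ap)^+\le1/(4A)$ for all $p\ge0$. Hence every $\bc\in\cU$ satisfies
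\[ \sum_{i\in[n]}(c_i-Ap_i)^+\le\pmb w^\top\bc\le\pmb w^\top\pmb p\le\frac n{4A}=\frac{\sqrt n}2. \]
Write $A\pmb p=\sum_k\lambda_k\bc^k$ with $\pmb\lambda\ge\pmb0$ and $\sum_k\lambda_k=A$. With $y^j_i=(c^j_i-Ap_i)^+$ and $D=\sqrt n/2$, this is a feasible solution of value $\sqrt n$.
\end{proof}

\subsection{Comparing with the best budgeted set}

Algorithm~\ref{alg} always uses $\Gamma=1$, while the best set may need a large budget. To compare the two, we cut the deviations of an arbitrary budgeted set at a threshold and move the excess into the lower bounds. This threshold idea is due to \cite{GNR} and \cite[Lemma~3.3]{EG}; see also the randomized rounding in \cite{EFG}. Our version draws a fixed number of samples, which gives the leading constant one.

\begin{theorem}\label{th:relative}
It holds that $z(\cU)\le\kappa(N)\rho^*(\cU)$.
\end{theorem}
\begin{proof}
Let $(\uc,\bd,\Gamma)$ be any normalized budgeted set, and let $\rho$ be its guarantee, so that $f\le g\le\rho f$. Fix $t>0$ and define
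\[ \tau=\frac{\rho\ln N}{t\,\Gamma},\qquad A=2\rho\,\frac{e^t-1}{t},\qquad b_i=\underline c_i+(d_i-\tau)^+. \]
We claim that
\begin{equation}\label{eq:claim}
\pmb b^\top\bx\le Af(\bx)\qquad\text{for all }\bx\ge\pmb0.
\end{equation}
Let $H=\{i:d_i>\tau\}$. If $x(H)=0$, then $\pmb b^\top\bx=\uc^\top\bx\le\rho f(\bx)\le Af(\bx)$. Otherwise, scale $\bx$ so that $x(H)=r$, where $r=\lceil\Gamma\rceil\le2\Gamma$. Draw $r$ items from $H$ independently, choosing $i$ with probability $x_i/r$ in each draw. For $i\in H$, let $Y_i$ be the number of times that $i$ is drawn. For $i\notin H$, let $Y_i=x_i$. Then $\E\pmb Y=\bx$.

Setting $\delta_i=\Gamma/r$ on the drawn items and zero elsewhere gives a vector in $\Delta_\Gamma$. Therefore
\begin{equation}\label{eq:lower}
\E g(\pmb Y)\ge\uc^\top\bx+\frac\Gamma r\sum_{i\in H}d_ix_i
=\uc^\top\bx+\frac\Gamma r\sum_{i\in H}(d_i-\tau)x_i+\Gamma\tau
\ge\tfrac12\pmb b^\top\bx+\Gamma\tau.
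\end{equation}
For an upper bound, let $\bc\in\cU$. Using $e^{tc_i}\le1+(e^t-1)c_i$ and $t\le e^t-1$, we find
\[ \E e^{t\bc^\top\pmb Y}\le\exp\Bigl(t\sum_{i\notin H}c_ix_i\Bigr)\Bigl(1+\frac{e^t-1}r\sum_{i\in H}c_ix_i\Bigr)^r\le\exp\bigl((e^t-1)f(\bx)\bigr). \]
Jensen's inequality and summation over the scenarios give $e^{t\E f(\pmb Y)}\le N\exp((e^t-1)f(\bx))$. Thus
\begin{equation}\label{eq:upper}
\E g(\pmb Y)\le\rho\,\E f(\pmb Y)\le\frac\rho t\bigl(\ln N+(e^t-1)f(\bx)\bigr)=\Gamma\tau+\tfrac12Af(\bx).
\end{equation}
Inequalities \eqref{eq:lower} and \eqref{eq:upper} prove \eqref{eq:claim}.

By Lemma~\ref{lem:support}, there is $\pmb\lambda\ge\pmb0$ with $\sum_k\lambda_k=A$ and $\pmb b\le\sum_k\lambda_k\bc^k$. As $\beta=1$, there is for each $j$ some $\pmb\delta^j\in\Delta_\Gamma$ with $c^j_i\le\underline c_i+d_i\delta^j_i\le b_i+\tau\delta^j_i$. So $\pmb y^j=\tau\pmb\delta^j$ and $D=\Gamma\tau$ complete a feasible solution of value $\rho(\ln N+2(e^t-1))/t$. It remains to take the infimum over $t$ and over the budgeted set.
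\end{proof}

\subsection{Summary of construction}

Lemma~\ref{lem:lp} and Theorems~\ref{th:sqrt} and~\ref{th:relative} together prove Theorem~\ref{th:main}.

The heuristics of \cite{FGZ} satisfy neither of the two new bounds. Let $n=2h$ with $h\ge2$, and let $\cU=\{\pmb e_1,\ldots,\pmb e_h,\one_{[n]\setminus[h]}\}$. The Outer Heuristic returns $(\pmb0,\one,h)$, and the Inner Heuristic returns the single point $\one/(h+1)$. Comparing $f$ and $g$ at $\pmb e_1$ and at $\one_{[h]}$ shows that both guarantees are at least $n/2$. In contrast, weight one on the last scenario and $D=1$ give $z(\cU)\le2$.

The leading constant of $\kappa(N)$ is exact for Algorithm~\ref{alg}. Let $\cU$ consist of the incidence vectors of all $k$-subsets of $[2k^2]$. The set $(\pmb0,\one,k)$ shows that $\rho^*(\cU)=1$. Averaging the constraints of \eqref{lp} over the scenarios gives $D\ge k-\frac12\sum_j\lambda_j$, so every optimum has $\pmb\lambda=\pmb0$ and $D=k$. The resulting guarantee is $k$. As $(2k)^k\le N\le(2ek)^k$, this equals $(1+o(1))\ln N/\ln\ln N$.

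\section{Proving optimality of the bounds}

We now consider arbitrary constructions, which may choose $\uc$, $\bd$ and $\Gamma$ freely.

\subsection{Worst-case instances}
\label{sec:worst}

The first lower bound needs no complexity assumption. It also applies to the actual loss on a combinatorial problem, and not only to the estimate $\alpha\beta$.

\begin{theorem}\label{th:worst}
Let $n,N\ge1$ and $m=\min\{N,\lfloor\sqrt n\rfloor\}$. There is a set $\cU\subseteq\R^n_+$ of $N$ scenarios with the following property. For every budgeted set $\cU'$, there is $\X\subseteq\{0,1\}^n$ on which the minimum of $f$ is one, while some minimizer $\bx'$ of $g$ has $f(\bx')=m$. In particular, $\rho^*(\cU)\ge m$.
\end{theorem}
\begin{proof}
Choose disjoint sets $B_1,\ldots,B_m\subseteq[n]$ of size $m$, and take the scenarios $\bc^j=\one_{B_j}$. To reach the prescribed size, give all unused items cost one in $\bc^1$, and add $N-m$ distinct scenarios $\mu\bc^1$ with $0<\mu<1$. This does not affect $f$ on vectors supported in $\bigcup_jB_j$.

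Let $\cU'$ be given. Name the items of $B_j$ as $(j,1),\ldots,(j,m)$ in order of non-increasing deviation, and let $\omega_k=\min\{1,(\Gamma-k+1)^+\}$. Then
\[ g(\one_{B_j})=\sum_{k\in[m]}(\underline c_{jk}+\omega_kd_{jk}). \]
For $s\in[m]$, let $T_s=\{(j,k):k\equiv j+s\pmod m\}$. Every $j$ and every $k$ occurs exactly once in $T_s$. Since $\sum_k\omega_k\le\Gamma$, we get
\[ g(\one_{T_s})\ge\sum_{(j,k)\in T_s}(\underline c_{jk}+\omega_kd_{jk}). \]
The sets $T_s$ partition $\bigcup_jB_j$, so $\sum_sg(\one_{T_s})\ge\sum_jg(\one_{B_j})$. Hence $g(\one_{B_j})\le g(\one_{T_s})$ for some $j$ and $s$. As $f(\one_{B_j})=m$ and $f(\one_{T_s})=1$, the set $\X=\{\one_{B_j},\one_{T_s}\}$ is as required.
\end{proof}

\subsection{Hardness of approximation}
\label{sec:inapprox}

We say that an algorithm has \emph{ratio} $C$ if it returns rational parameters of a budgeted set with guarantee at most $C\rho^*(\cU)$. It does not have to compute this guarantee.

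We use the following consequence of the PCP theorem and parallel repetition \cite{ALMSS,Raz}, in the regular form of \cite[Section~2]{Feige}. There is a constant $\gamma\in(0,1)$ such that, given a 3-CNF formula of length at most $s$ and an integer $\ell\ge1$, one can build in time $s^{O(\ell)}$ a bipartite graph with sides $U$ and $W$, and a map $\pi_{uw}:[7^\ell]\to[2^\ell]$ for each edge $uw$. The degrees are $3^\ell$ in $U$ and $5^\ell$ in $W$. A labeling $\sigma$ of the vertices satisfies the edge $uw$ if $\pi_{uw}(\sigma_u)=\sigma_w$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than a fraction $\gamma^\ell$ of them.

The next lemma is a version of a construction of Dinur and Safra \cite{DS}. We include the proof because we need the bounds on size and degree.

\begin{lemma}\label{lem:graph}
Given integers $s,L\ge2$ and a 3-CNF formula $\varphi$ of length at most $s$, one can build in time $s^{O(\log L)}$ a graph with vertex set $[m]\times[q]$ and the following properties.
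\begin{enumerate}[label=(\roman*)]
\item The numbers $m=s^{O(\log L)}$ and $q=L^{O(1)}$ depend only on $s$ and $L$, the number $L^2$ divides $m$, and all degrees are at most $L^{O(1)}$.
\item If $\varphi$ is satisfiable, there is an independent set of the form $\{(u,\sigma_u):u\in[m]\}$.
\item Otherwise, every set of more than $m/L^3$ vertices contains a clique of size $L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\ell=O(\log L)$ with $\gamma^\ell\le1/(2L^5)$, and let $q=7^\ell$. Join distinct vertices $(u,\sigma)$ and $(u',\sigma')$ of $U\times[q]$ if $u=u'$, or if $\pi_{uw}(\sigma)\ne\pi_{u'w}(\sigma')$ for a common neighbor $w$. The degrees are at most $105^\ell$. A labeling that satisfies all edges gives an independent set with one vertex for each $u$.

Suppose that $\varphi$ is unsatisfiable and that $S$ contains no $L$-clique. Then at least $|S|/L$ different $u$ occur in $S$. Label each of them by some $\sigma_u$ with $(u,\sigma_u)\in S$. For each $w$, the values $\pi_{uw}(\sigma_u)$ of its labeled neighbors take fewer than $L$ distinct values, as there would be an $L$-clique otherwise. Label $w$ by the most frequent one. Since all degrees in $U$ are equal, this satisfies at least a fraction $|S|/(L^2|U|)$ of the edges. Hence $|S|\le|U|/(2L^3)$.

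To fix the size, let $m_0=s^{O(\ell)}$ be an upper bound on $|U|$ that depends only on $s$ and $L$, and let $m=2L^4m_0$. Take $\lfloor m/|U|\rfloor$ disjoint copies of the graph, and add fewer than $m_0$ isolated $q$-cliques to reach the vertex set $[m]\times[q]$. Properties (i) and (ii) hold. In the unsatisfiable case, a set without an $L$-clique has at most $m/(2L^3)+Lm_0=m/L^3$ vertices.
\end{proof}

We now let $L$ such graphs compete for one budget. A good budgeted set has to spend more on the graphs of satisfiable formulas, and so it reveals information about the formulas.

\begin{lemma}\label{lem:discard}
Given 3-CNF formulas $\varphi_1,\ldots,\varphi_L$ of length at most $s$, one can build in time $s^{O(\log L)}L^{O(L)}$ a set $\cU\subseteq\{0,1\}^n$ with $m\le N\le mL^{O(L)}$, where $m$ is as in Lemma~\ref{lem:graph}, such that the following holds. From any budgeted set with guarantee less than $\frac L3\rho^*(\cU)$, one can compute in polynomial time an index $t$ such that either $\varphi_t$ is unsatisfiable, or another one of the formulas is satisfiable.
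\end{lemma}
\begin{proof}
Let $G_1,\ldots,G_L$ be the graphs of Lemma~\ref{lem:graph}, and let $k=m/L$. For each $t\in[L]$ and each vertex $(u,\sigma)$, create a block $B_{tu\sigma}$ of $k$ items, split into $L$ parts of equal size. The blocks with first index $t$ form \emph{layer} $t$. The scenarios are the incidence vectors of two types of sets:
\begin{enumerate}[label=(\Roman*)]
\item the union $B_{1u\sigma_1}\cup\dots\cup B_{Lu\sigma_L}$, for each $u\in[m]$ and $\sigma_1,\ldots,\sigma_L\in[q]$;
\item for each $t$ and each $L$-clique of $G_t$, every union of one part from each of the $L$ corresponding blocks in layer $t$.
\end{enumerate}
There are $mq^L$ sets of type (I). By the degree bound, there are at most $mL^{O(L)}$ sets of type (II).

Normalize the given budgeted set, and compute its loads $\theta_i$. Put $M_{tu}=\max_\sigma\theta(B_{tu\sigma})$. Lemma~\ref{lem:load} and the sets of type (I) give $\sum_tM_{tu}\le\Gamma$ for each $u$. We return an index $t$ with $\sum_uM_{tu}\le m\Gamma/L=k\Gamma$. Suppose for a contradiction that $\varphi_t$ is the only satisfiable formula.

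We first show that the given set has guarantee at least $m$. Let $\{(u,\sigma_u):u\in[m]\}$ be independent in $G_t$, and let $I$ consist of one item of smallest load from each block $B_{tu\sigma_u}$. Then $\theta(I)\le\sum_uM_{tu}/k\le\Gamma$. All items of $I$ can thus be raised to cost one together, and $g(\one_I)\ge m$. Every set of type (I) or (II) contains at most one item of $I$, so $f(\one_I)=1$ and $\alpha\ge m$.

We next show that $\rho^*(\cU)\le3k$. Consider the budgeted set with $\uc=\pmb0$, budget $2k$, deviation $1$ in layer $t$, and deviation $L$ in all other layers. A scenario of type (I) needs budget $k+(L-1)k/L\le2k$, and one of type (II) needs at most $k$. Hence $\beta\le1$.

To bound $\alpha$, let $\bx\ge\pmb0$ with $f(\bx)\le1$, and let $S$ be a set of at most $2k$ items. Write $S_h$ for its part in layer $h$. Clearly $x(S_t)\le|S_t|$. Now let $h\ne t$. As long as the remaining items of $S_h$ meet more than $m/L^3$ blocks, these blocks contain an $L$-clique of $G_h$. One remaining item from each block of the clique gives $L$ items in a common set of type (II), and we remove them. This happens at most $|S_h|/L$ times, and the removed items have total $\bx$-weight at most one each time. Every block also has $\bx$-weight at most one. Therefore $x(S_h)\le|S_h|/L+m/L^3$, and
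\[ x(S_t)+L\sum_{h\ne t}x(S_h)\le|S|+L^2\cdot\frac m{L^3}\le3k. \]
Since the budget is an integer, this proves $\alpha\le3k$.

The given set thus has guarantee at least $m=Lk\ge\frac L3\rho^*(\cU)$, a contradiction.
\end{proof}

Being able to discard one formula out of $L$ is enough to decide satisfiability. This pruning argument comes from the study of membership comparable sets \cite{BKS,Ogihara}.

\begin{theorem}\label{th:inapprox}
The following holds even for $\cU\subseteq\{0,1\}^n$.
\begin{enumerate}[label=(\roman*)]
\item No polynomial-time algorithm has a constant ratio, unless $\textup{P}=\textup{NP}$.
\item There is $\varepsilon>0$ such that no polynomial-time algorithm has ratio $\varepsilon\ln N/\ln\ln N$ for all sufficiently large $N$, unless $\textup{NP}\subseteq\textup{DTIME}(s^{O(\log\log s)})$, where $s$ is the input length.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\varphi$ be a 3-CNF formula, and let $s$ bound its length after adding one unit clause per variable. Suppose that an algorithm has ratio less than $L/3$ on the instances of Lemma~\ref{lem:discard}.

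We maintain a list of formulas that contains a satisfiable one if and only if $\varphi$ is satisfiable. Initially it contains only $\varphi$. For each variable in turn, replace every formula in the list by the two formulas that fix this variable through a unit clause. Then, while the list has at least $L$ members, apply the algorithm and Lemma~\ref{lem:discard} to $L$ of them and delete $\varphi_t$. This preserves the invariant. After at most $sL$ calls, all variables are fixed and the remaining formulas can be checked directly.

For (i), choose $L$ as a constant larger than three times the ratio. The procedure then runs in polynomial time. For (ii), choose $L=\lceil\log_2s\rceil$. Then $N$ tends to infinity with $s$, and $\ln N=O(L\log L)$. So $\ln N/\ln\ln N\le C_0L$ for an absolute constant $C_0$ and large $s$. Any $\varepsilon<1/(3C_0)$ gives a ratio less than $L/3$, and the procedure runs in time $s^{O(\log\log s)}$.
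\end{proof}

\section{Conclusions}
\label{sec:conclusions}

One linear program converts scenario data into a budgeted set with guarantee $\min\{N,\sqrt n\}$. Up to rounding $\sqrt n$, no method does better in the worst case, regardless of its running time or its choice of $\Gamma$. On individual instances, other budgeted sets can be better by a factor of $(1+o(1))\ln N/\ln\ln N$, but not by more. Under the assumption of Theorem~\ref{th:inapprox}, every efficient method loses a factor of this order on some instances.

Some finer questions remain. We have not determined the exact worst case when $n<N^2$ is not a square, nor the best constant in Theorem~\ref{th:inapprox}. We prove $\Sigma_2^p$-hardness of the exact problem, but not membership in $\Sigma_2^p$, as we have no bound on the encoding length of optimal parameters. Our results are theoretical, and a computational comparison with the heuristics of \cite{FGZ} is left for future work.

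\appendix

\section{Optimizing the guarantee exactly}
\label{app:sigma}

The following result answers the complexity question of \cite{FGZ}. It implies that the construction problem is not in NP, unless the polynomial hierarchy collapses.

\begin{theorem}\label{th:sigma}
Given $\cU$ and a rational number $R$, it is $\Sigma_2^p$-hard to decide whether some budgeted set has guarantee at most $R$.
\end{theorem}

We reduce from the following $\Sigma_2^p$-complete problem \cite{Stockmeyer,Wrathall}. Given a 3-CNF formula $\psi(X,Z)$ with $k\ge1$ clauses and $X=(X_1,\ldots,X_r)$, is there an assignment of $X$ under which no assignment of $Z$ satisfies $\psi$? We first encode $\psi$ in an auxiliary problem, and then realize this problem by scenarios.

\subsection{Encoding the formula}

Let $V$ consist of the following nodes:
\begin{itemize}
\item two \emph{literal nodes} $X_i$ and $\neg X_i$, and three \emph{bonus nodes}, for each $i\in[r]$;
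\item one \emph{occurrence node} for each occurrence of a literal in a clause;
\item $k-1$ \emph{default nodes}.
\end{itemize}
We write $\bar p$ for the negation of a literal $p$. Let $P$ be the set of $\pmb y\in[0,1]^V$ with:
\begin{enumerate}[label=(\alph*)]
\item $y_u+y_v\le1$ whenever $u$ is an occurrence node and $v$ is another occurrence in the same clause, an occurrence of the opposite literal, a default node, or a bonus node of the variable of $u$;
\item $y_p+y_{\bar p}\le1$ for each literal node $p$;
\item $\frac56y_p+\frac56y_v\le1$ for each literal node $p$ and each bonus node $v$ of its variable;
\item $\frac9{10}y_p+y_v\le1$ for each literal node $p$ and each occurrence $v$ of $\bar p$.
\end{enumerate}
A pair $\pmb a,\pmb b\in\R^V_+$ is \emph{admissible} if there is $\pmb\theta\in[0,1]^V$ with $a_v+b_v\theta_v\ge1$ for all $v$, and $\theta_p+\theta_{\bar p}\le5/11$ for all literal nodes $p$. Define
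\[ \phi_v(y)=a_vy+(b_vy-\tfrac12)^+,\qquad \Phi(\pmb a,\pmb b)=\max_{\pmb y\in P}\sum_{v\in V}\phi_v(y_v),\qquad R_0=1.7r+\frac{k-1}2. \]
The \emph{standard pair} of an assignment of $X$ has $(a_v,b_v)=(0,2.2)$ on true literal nodes, $(1,0)$ on false literal nodes, and $(0,1)$ on all other nodes.

\begin{lemma}\label{lem:aux}
If an assignment of $X$ has no satisfying extension, its standard pair has $\Phi\le R_0$. If every assignment of $X$ has a satisfying extension, every admissible pair has $\Phi>R_0$.
\end{lemma}
\begin{proof}
For the first claim, let $\pmb y\in P$. Consider a variable $X_i$ with true literal $p$, and put $s=\max\{y_p,y_{\bar p}\}$. Its two literal nodes contribute $F=y_{\bar p}+(2.2y_p-0.5)^+$, and (b) gives
\begin{equation}\label{eq:F}
F\le\max\{1,\ 0.5+1.2y_p\}.
\end{equation}
By (c), its bonus nodes contribute at most $3\min\{0.5,(0.7-s)^+\}$. The five nodes together therefore contribute at most
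\[ \begin{cases}
s+1.5 & \text{if } 0\le s\le0.2,\\
s+(2.2s-0.5)^++3(0.7-s) & \text{if } 0.2\le s\le0.5,\\
0.5+1.2s+3(0.7-s)^+ & \text{if } 0.5\le s\le1.
\end{cases} \]
Each expression is convex and at most $1.7$ at both ends of its interval. So each $X_i$ contributes at most $1.7$.

Call an occurrence or default node \emph{active} if $y_v>1/2$. Active nodes contribute at most $1/2$, and inactive ones contribute nothing. We are done if at most $k-1$ are active. Otherwise, (a) implies that exactly $k$ are active, namely one occurrence per clause, and that no two of them are opposite. As there is no satisfying extension, one of them is an occurrence of a false literal $\bar p$ of some $X_i$. By (a), the bonus nodes of $X_i$ contribute nothing. By (d), we have $y_p<5/9$, and \eqref{eq:F} gives $F\le7/6<1.7-0.5$. The total is again at most $R_0$.

For the second claim, let $(\pmb a,\pmb b)$ be admissible. Note that $\phi_v(1)\ge a_v+b_v-1/2\ge1/2$ for all $v$. Consider a variable $X_i$ with literals $p$ and $\bar p$. If $a_p+a_{\bar p}>1$, set $y_p=y_{\bar p}=1/5$ and set its bonus nodes to one. This contributes more than $1.7$. Otherwise,
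\[ 1\le(1-a_p)+(1-a_{\bar p})\le b_p\theta_p+b_{\bar p}\theta_{\bar p}\le\tfrac5{11}\max\{b_p,b_{\bar p}\}. \]
In this case, declare a literal with $b$-value at least $2.2$ to be true, set its node to one, and set the other four nodes to zero. This contributes at least $1.7$. Both settings satisfy (b) and (c).

If the first case occurs for some variable, set all default nodes to one and all occurrence nodes to zero. Then $\pmb y\in P$, and the total exceeds $R_0$. If it never occurs, we have defined an assignment of $X$. Take a satisfying extension, set one true occurrence per clause to one, and set all other occurrence and default nodes to zero. Then $\pmb y\in P$, and the total is at least $1.7r+k/2>R_0$.
\end{proof}

\subsection{Realizing the auxiliary problem}

To realize $\Phi$, we add items on which each unit of budget is worth $1/2$ to the adversary. This produces the threshold $1/2$ in $\phi_v$ and penalizes large budgets.

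\begin{proof}[Proof of Theorem~\ref{th:sigma}]
Let $m=10|V|$ and $R=m/2+R_0$. As $R_0\le|V|$, we have $R<m$. Add $2m$ \emph{anchor nodes} outside $V$, with the inequality $y_u+y_v\le1$ for any two of them.

Each node $v$ receives a block $B_v$ of items, of size $2.2m$ for literal nodes and of size $m$ otherwise. The only \emph{probe} of a literal node $v$ is $\one_{B_v}$. The probes of any other node $v$ are the vectors $\pmb e_i$ with $i\in B_v$. The set $\cU$ contains $\one_{B_v}$ for each node $v$. For each inequality $\mu y_u+\nu y_v\le1$ in (a)--(d) or between anchors, it also contains all vectors $\mu\pmb w+\nu\pmb w'$, where $\pmb w$ is a probe of $u$ and $\pmb w'$ is a probe of $v$. This instance has polynomial size.

\emph{Suppose that some assignment of $X$ has no satisfying extension.} Extend its standard pair by $(0,1)$ on the anchors. Set $(\underline c_i,d_i)=(a_v,b_v)$ for $i\in B_v$, and $\Gamma=m$. A block scenario or a scenario from (b) needs budget at most $m$. Every other scenario needs at most $0.9m+1\le m$. Hence $\beta\le1$.

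Let $\bx\ge\pmb0$ with $f(\bx)\le1$, and let $\pmb\delta\in\Delta_m$. We bound $\sum_i(\underline c_i+d_i\delta_i)x_i$. For $v\in V$, let $y_v$ be the largest value of $\pmb w^\top\bx$ over the probes $\pmb w$ of $v$. Then $\pmb y\in P$. Let $t=m-\sum_{v\in V}\delta(B_v)$, so that the anchor items receive budget at most $t$. Any two anchor items satisfy $x_i+x_{i'}\le1$, and so the anchor items contribute at most $\max\{t,2\}/2$.

If $t<2$, then $x(B_v)\le1$ shows that the whole sum is at most $1+2.2|V|\le m/2\le R$. If $t\ge2$, it is at most
\[ \frac m2+\sum_{v\in V}\sum_{i\in B_v}\bigl(a_vx_i+\delta_i(b_vx_i-\tfrac12)\bigr)\le\frac m2+\sum_{v\in V}\sum_{i\in B_v}\phi_v(x_i)\le\frac m2+\sum_{v\in V}\phi_v(y_v). \]
For literal nodes, the last step holds because $\phi_v$ is convex with $\phi_v(0)=0$, and hence superadditive. For the other nodes, $\phi_v(y)=(y-1/2)^+$, and at most one item of the block has $x_i>1/2$. Lemma~\ref{lem:aux} now gives $\alpha\le R$.

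\emph{Suppose that every assignment of $X$ has a satisfying extension.} Let $\cU'$ be any normalized budgeted set. From each block $B_v$, select an item of smallest load, and denote its lower bound, deviation and load by $a_v$, $b_v$ and $\theta_v$. Applying Lemma~\ref{lem:load} to $B_v$ and to $B_p\cup B_{\bar p}$ gives
\begin{equation}\label{eq:loads}
a_v+b_v\theta_v\ge1,\qquad \theta_v\le\min\{1,\Gamma/m\},\qquad \theta_p+\theta_{\bar p}\le\tfrac5{11}\,\Gamma/m.
\end{equation}
Extend each $\pmb y\in P$ by $y_v=1/2$ on the anchors. The vector with value $y_v$ on the selected item of $B_v$ and zero elsewhere has $f$-value at most one. Hence
\begin{equation}\label{eq:alpha}
\alpha\ge\sum_v(a_v+b_v\delta_v)y_v\qquad\text{for all }\pmb y\in P\text{ and all }\delta_v\in[0,1]\text{ with }\sum_v\delta_v\le\Gamma,
\end{equation}
where the sums include the anchors. From now on we use only \eqref{eq:loads} and \eqref{eq:alpha}. If $\Gamma<m$, both remain valid when $(\pmb b,\pmb\theta,\Gamma)$ is replaced by $(\pmb b\Gamma/m,\pmb\theta m/\Gamma,m)$. So we may assume $\Gamma\ge m$.

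As $a_v+b_v\ge1$, each anchor contributes at least $\delta_v/2$ to \eqref{eq:alpha}. If $\Gamma\ge2m$, setting $\delta_v=1$ on all anchors gives $\alpha\ge m>R$. Otherwise, let $\pmb y$ attain $\Phi(\pmb a,\pmb b)$. For $v\in V$, set $\delta_v=1$ if $b_vy_v>1/2$, and $\delta_v=0$ if not. This uses budget at most $|V|\le\Gamma$, and we spread the rest evenly over the anchors. We obtain
\[ \alpha\ge\Gamma/2+\Phi(\pmb a,\pmb b). \]
Put $\eta=1-m/\Gamma$. By \eqref{eq:loads}, the vector $(1-\eta)\pmb\theta$ shows that $(\pmb a+\eta\one,\pmb b)$, restricted to $V$, is admissible. Lemma~\ref{lem:aux} yields
\[ R_0<\Phi(\pmb a+\eta\one,\pmb b)\le\Phi(\pmb a,\pmb b)+\eta|V|\le\Phi(\pmb a,\pmb b)+\frac{\Gamma-m}{10}. \]
Therefore $\alpha>\Gamma/2+R_0-(\Gamma-m)/10\ge R$, and no budgeted set has guarantee at most $R$.
\end{proof}

\end{document}
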